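\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vecu}{\mathbf{u}}
\newcommand{\Len}{\mathcal{L}}
\newcommand{\Was}{\mathcal{W}_1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The threshold $N^{1/(d+2)}$ for the mean-field limit of analytic affine control systems: steering through a weakly coupled leader on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ followers on the torus of dimension $d\ge2$, with i.i.d.\ initial positions and real analytic interaction kernels. They are dragged by leaders whose velocities are the controls, and the controls may depend on the initial positions. We determine, up to logarithms, how far the leaders must travel to break the mean-field description. For non-interacting followers, the mean-field limit holds uniformly over all controls of mean path length $o(N^{1/(d+2)})$, whatever the number of leaders. The exponent is sharp. Suppose that the leaders' kernel is divergence free with nondegenerate Fourier coefficients, that the coupling to each leader is weak enough, and that the initial density is bounded. Then, with high probability, one leader travelling a length $O(N^{1/(d+2)}\log^2N)$ brings the followers to prescribed individual targets, up to any fixed mean error. In particular it can gather them near a point, which the mean-field equation forbids at any cost.
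\end{abstract}

\section{Introduction}

A large population is often steered by acting on a few leaders and replacing the followers by their density. Fornasier, Piccoli and Rossi \cite{FPR} justified this replacement by a mean-field limit combined with $\Gamma$-convergence; see \cite{SDL} for a recent development. Zoppello \cite{Z} adapted the method to systems in which the followers respond linearly to the \emph{velocities} of the leaders, as particles in a Stokes fluid do. There the controls stay in a compact set independent of the number $N$ of followers. The final discussion of \cite{Z} turns to controllability. It suggests that reaching a given configuration may call for a number of leaders proportional to $N$, while finitely many leaders can only be expected to move the followers towards it.

This leaves two questions. How much effort do a few leaders need to place $N$ followers? And how fast may the effort grow with $N$ before the density stops describing the followers? The stability estimate behind the mean-field limit, which goes back to Dobrushin \cite{D}, loses a factor $e^{CL}$ when the leaders travel a length $L$. It therefore gives nothing beyond $L$ of order $\log N$.

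The closest controllability results concern a fixed $N$. In Stokes flow, one active particle controls one or two passive ones \cite{WIGM,ZSM}. Generic vector fields control finite ensembles of points \cite{ABS,CLT}, and Agrachev and Kazandjian \cite{AK} prove this for a class of incompressible systems on the torus. Mertz, Nersesyan and Rissel \cite{MNR} control any number of particles through one of them when the interaction is singular. These results do not give the growth of the cost with $N$.

The purpose of this paper is to answer both questions for analytic kernels on the torus $\T^d$, $d\geq 2$, and i.i.d.\ initial positions. Theorem \ref{thm:below} shows that, as long as the mean length travelled by the leaders is $o(N^{1/(d+2)})$, the empirical measure of the followers stays close to the transported initial law, simultaneously for all controls. This is the mean-field limit if the followers do not interact. It also yields the limit for interacting followers if the leaders' kernel is divergence free and the initial law is uniform.

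Our main result, Theorem \ref{thm:above}, goes in the opposite direction. For a divergence-free, nondegenerate and sufficiently weak kernel, and a bounded initial density, one leader travelling a length
$$
C\,N^{1/(d+2)}(\log N)^{2d/(d+2)}
$$
sends the followers to arbitrary prescribed targets, with high probability and up to any fixed mean error. Such a leader acts as a Maxwell demon: it compresses the crowd with an incompressible flow. Under the normalization of \cite{Z}, a positive fraction of leaders cannot improve the exponent. To our knowledge, neither bound was known.

The exponent has a simple meaning. A path of length $L$ consists of $L$ unit pieces, and it can amplify a difference of size $e^{-L}$ to size one. At that precision, the analytic flow of each piece has about $L^d$ Fourier modes with about $L$ digits each. So the path carries at most of the order of $L^{d+2}$ bits, and placing the followers takes of the order of $N$ bits. The work is to show that a single leader can write nearly all of these bits, that different pieces do not cancel, and that the bits can be read on most of the torus. There is an analogy with bit extraction in deep networks \cite{BHLM,VYS}. Those constructions use exact piecewise linear maps, which are not available here. We use commutators of jets, analytic continuation along expanding curves, and mixing by random shears.

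\section{The finite dimensional system and mathematical preliminaries}

Let $\T^d=\R^d/\Z^d$ with $d\ge2$, and fix $T>0$. We study the periodic version of the system of \cite{Z},
\begin{equation}\label{ODE}
\begin{cases}
\dot Y_k=\vecu_k, & k=1,\dots,m,\\[2pt]
\dot X_i=H*\mu_N(X_i)+\dfrac1m\displaystyle\sum_{k=1}^mG(X_i-Y_k)\vecu_k, & i=1,\dots,N,
\end{cases}
\qquad \mu_N=\frac1N\sum_{i=1}^N\delta_{X_i}.
\end{equation}
Here $G$ is a $d\times d$ matrix and $\vecu_k\in L^\infty([0,T],\R^d)$. The points $X_i(0)$ are independent with law $\mu^0$, the points $Y_k(0)$ are given, and the control may depend on all of them. We measure the effort by the mean length
$$
\Len(\vecu)=\frac1m\sum_{k=1}^m\int_0^T|\vecu_k|\,dt .
$$
The mean-field equation is
\begin{equation}\label{PDE}
\partial_t\mu+\Div\Big[\Big(H*\mu+\frac1m\sum_{k=1}^mG(\cdot-Y_k)\vecu_k\Big)\mu\Big]=0,\qquad\mu(0)=\mu^0 .
\end{equation}
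The first of the following hypotheses is always in force. The second is used from Section \ref{sec:above} on.
\begin{itemize}
\item[(H)] $H$ and $G$ are real analytic on $\T^d$.
\item[(N)] $G=\kappa G_0$ with $\kappa>0$. The columns $G_0^1,\dots,G_0^d$ are divergence free, and for every $k\in\Z^d\setminus\{0\}$ the Fourier coefficient $\widehat G_0(k)$ is invertible on $k^\perp\subset\mathbb{C}^d$.
\end{itemize}
An example is the regularized periodic Stokeslet, $\widehat G_0(k)=|k|^{-2}e^{-a|k|^2}(I-k\otimes k/|k|^2)$ with $a>0$.

We write $\Was$ for the Wasserstein distance, $|E|$ for Lebesgue measure and $\#$ for cardinality. The positive constants $c,C$ may change from line to line. They never depend on $N$ or on the large parameter $n$ used below.

\subsection{Mathematical preliminaries}

We collect four standard tools. Flows on $\T^d$ are identified with their lifts to $\R^d$, and $\mathcal S_\rho=\{z\in\mathbb{C}^d:|\mathrm{Im}\,z|<\rho\}$.

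\begin{lemma}\label{lem:flow}
Let $b_t$ be real periodic vector fields, holomorphic on $\mathcal S_\rho$, with $\int\|b_t\|_{C^1(\mathcal S_\rho)}dt\le L$. Then their flow $\Phi$ extends holomorphically to $\mathcal S_{\rho e^{-L}}$. On this strip it is $e^L$-bi-Lipschitz and $|\Phi(z)-z|\le L$.
\end{lemma}
\begin{proof}
We have $|\mathrm{Im}\,b_t(z)|\le\|b_t\|_{C^1}|\mathrm{Im}\,z|$. By Gronwall's lemma the trajectories stay in $\mathcal S_\rho$, and the bounds follow.
\end{proof}

\noindent Smallness of an analytic function propagates from sets of positive measure.

\begin{lemma}\label{lem:small}
Let $U\subset\mathbb{C}^r$ be open and connected. Let $Q\subset U$ be a closed cube of $\R^r$, let $U'\subset U$ be compact, and let $\delta>0$. There are $C,\alpha>0$ with the following property. If $f$ is holomorphic, $|f|\le1$ on $U$, and $|f|\le\tau$ on a subset of $Q$ of measure at least $\delta$, then $|f|\le C\tau^\alpha$ on $U'$.
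\end{lemma}
\begin{proof}
The estimate on a real ball is Vessella's theorem \cite{V}; see also \cite{AEWZ}. The two-constants theorem, applied in each variable, extends it to a polydisc, and then along a chain of polydiscs to $U'$.
\end{proof}

\noindent Next come two forms of the Chow--Rashevskii theorem, see \cite{S} and \cite{NSW}.

\begin{lemma}\label{lem:chow}
Consider finitely many smooth vector fields, and concatenations of their flows with times of either sign.
\begin{itemize}
\item[(i)] If the fields are bracket generating on a connected manifold, any two points are joined by a concatenation at which the map from the times to the endpoint is a submersion.
\item[(ii)] If they are bracket generating at a point, there is $b>0$ such that every point at a small distance $r$ from it is reached in total time at most $r^b$.
\end{itemize}
\end{lemma}

\noindent The last tool is Harris' theorem, in the form of \cite[Theorem 1.2]{HM}.

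\begin{lemma}\label{lem:harris}
Let a Markov kernel $\Pi$ satisfy $\Pi\mathcal V\le\lambda\mathcal V+K_0$, with $\mathcal V\ge0$ and $\lambda<1$. Suppose that, for some $R>2K_0/(1-\lambda)$, the measures $\Pi(z,\cdot)$ with $\mathcal V(z)\le R$ dominate a common nonzero measure. Then there is a unique invariant probability $\nu$, and for some $C,\beta>0$
$$
\Big|\Pi^t\varphi(z)-\int\varphi\,d\nu\Big|\le Ce^{-\beta t}(1+\mathcal V(z))\|\varphi\|_\infty\qquad\text{for all }t\in\mathbb N .
$$
\end{lemma}

\section{Mean-field limit below the threshold}

In this section we replace the stability estimate by a count of the possible flows, as in the theory of $\eps$-entropy \cite{KT}. Given a solution of \eqref{ODE}, let $\Phi_t$ be the flow of
$$
b_t=H*\mu_N(t)+\frac1m\sum_kG(\cdot-Y_k(t))\vecu_k(t).
$$
Then $\mu_N(t)=(\Phi_t)_\sharp\mu_N(0)$. Set $\tilde\mu(t)=(\Phi_t)_\sharp\mu^0$. This measure solves \eqref{PDE} with the additional velocity $H*(\mu_N-\tilde\mu)$.

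\begin{theorem}\label{thm:below}
Assume (H) and let $\eps>0$. There is $c>0$ such that, for large $N$, the following holds outside an event of probability $e^{-cN}$. For every $m$ and every control with $\Len(\vecu)\le cN^{1/(d+2)}$,
$$
\sup_{t\le T}\Was(\mu_N(t),\tilde\mu(t))\le\eps .
$$
The same is true with the solution $\mu$ of \eqref{PDE} in place of $\tilde\mu$ in two cases: if $H=0$, or if the columns of $G$ are divergence free and $\mu^0$ is Lebesgue measure.
\end{theorem}
\begin{proof}
If $\Len(\vecu)\le L$, then $\int_0^T\|b_t\|_{C^1(\mathcal S_\rho)}dt\le n$, where $n=\lceil C(1+L)\rceil$ and $\rho,C$ do not depend on $m$. Hence each $\Phi_t$ belongs to the deterministic class $\mathcal D_n$ of compositions of $n$ flows as in Lemma \ref{lem:flow} with bound $1$.

The displacement of each factor has Fourier coefficients bounded by $Ce^{-c|k|}$. Truncating at $|k|\le Cn$ and rounding the coefficients shows that the possible factors have a uniform $e^{-2n}$-net of cardinality $\exp(Cn^{d+1})$. Since the factors are $e$-Lipschitz, $\mathcal D_n$ has a uniform $e^{-n}$-net of cardinality $\exp(Cn^{d+2})$.

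Take also a finite $\eps/10$-net of the $1$-Lipschitz functions vanishing at $0$. For $\Phi$ and $\varphi$ in these nets, Hoeffding's inequality gives
$$
\mathbb P\Big(\Big|\int\varphi\circ\Phi\,d(\mu_N(0)-\mu^0)\Big|>\frac\eps2\Big)\le2e^{-c\eps^2N}.
$$
If $L=cN^{1/(d+2)}$ with $c$ small, a union bound and Kantorovich duality prove the first claim.

If $H=0$, then $\tilde\mu=\mu$. In the other case $\mu(t)$ is Lebesgue measure for every control. Let $\phi(t)$ be the supremum norm of the logarithm of the density of $\tilde\mu(t)$. Liouville's formula gives $\phi(t)\le\int_0^t\|\Div H*\mu_N\|_\infty\,ds\le C$. Since $\Div H$ has mean zero, the first claim gives $\|\Div H*\mu_N\|_\infty\le C(\eps+\phi)$. By Gronwall's lemma $\phi\le C\eps$, and it remains to rename $\eps$.
\end{proof}

\section{Steering the followers above the threshold}\label{sec:above}

In this section we assume (N) and move only the first leader. After a translation it starts at $0$. We set $\bar\kappa=\kappa/m$, and we take $H=0$ until the end of the proof of Theorem \ref{thm:above}. The position $z$ of a follower relative to the leader obeys
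$$
\dot z=\sum_{a=1}^du_aV_a(z),\qquad V_a=\bar\kappa\,G_0^a-e_a .
$$
A \emph{loop} is the map of $\T^d$ produced by a closed polygonal path of the leader in $\R^d$ based at $0$. Its length is the length of that path. Loops preserve volume and form a group, because a path run backwards produces the inverse map.

We aim at about $\exp(n^{d+2})$ almost uncorrelated loops of length $O(n)$. Among so many, one will happen to place the followers correctly.

\subsection{Random loops and jets}

We begin with random shears, as in the Pierrehumbert model studied in \cite{BCG}. Let $q=40d$ and consider the $q^2$ maps
$$
x\mapsto x+Sv_j\sin(2\pi k_j\cdot x+\pi j'/q),\qquad 1\le j,j'\le q,
$$
where $k_j=(1,j,\dots,j^{d-1})$ and $v_j\perp k_j$ is a unit vector. They are time-one flows of divergence-free fields of mean zero.

Any $d$ of the $k_j$ are independent. So, given $x$ and a unit vector $\xi$, we have $|k_j\cdot\xi|\ge c$ for all but at most $d-1$ values of $j$. For each $j$, the cosine of the phase has modulus at least $c$ for all but at most one $j'$. Thus a uniformly chosen shear stretches $\xi$ by at least $cS-1$ with probability at least $39/40$, while its derivative and the inverse derivative have norm at most $CS$.

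Fix $S$ large and put $\Lambda=\log(2CS)\geq1$. Call a family of $q^2$ diffeomorphisms \emph{admissible} if each lies in a fixed small open $C^2$ neighborhood of the corresponding shear. If $g$ is uniform in an admissible family, then $\|Dg^{\pm1}\|_\infty\le e^\Lambda$ and $\mathbb E\log|Dg(x)\xi|\ge0.9\Lambda$. Let $p=0.1/\Lambda$. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ gives
\begin{equation}\label{expand}
\mathbb E\,|Dg(x)\xi|^{-p}\le e^{-0.8p\Lambda}\qquad\text{for all }x\text{ and }|\xi|=1 .
\end{equation}

Let $\mathcal X$ be the connected manifold of quadruples of distinct points of $\T^d$, and let $\mathcal V(z)=\sum_{i<j}\dist(z_i,z_j)^{-p}$. For a multi-index $\gamma$ with $\gamma_1+\gamma_2\ge1$, define
$$
W_\gamma=\partial_2(x^\gamma)\,e_1-\partial_1(x^\gamma)\,e_2,\qquad w(\gamma)=|\gamma|-2 .
$$
We call $w(\gamma)$ the weight. The field $W_\gamma$ is divergence free and homogeneous of degree $w(\gamma)+1$.

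\begin{proposition}\label{prop:tools}
There is $\kappa_0=\kappa_0(G_0)>0$ such that the following hold for $0<\bar\kappa\le\kappa_0$.
\begin{itemize}
\item[(a)] There is an admissible family $\Sigma$ of loops.
\item[(b)] There is $b>0$ such that, for $w(\gamma)\in\{1,2\}$ and small $|t|$, some loop of length at most $|t|^b$ has the form $x+tW_\gamma(x)+O(|x|^{w(\gamma)+2})$ near $0$.
\item[(c)] There are $C,\beta>0$ and a random loop of bounded length such that the composition $\mathcal M$ of $t$ independent copies satisfies
$$
\Big|\mathbb E\prod_{i=1}^4\psi(\mathcal Mz_i)\Big|\le Ce^{-\beta t}(1+\mathcal V(z))\|\psi\|_\infty^4
$$
for all $z\in\mathcal X$ and all bounded $\psi$ of mean zero.
\end{itemize}
\end{proposition}
\begin{proof}
We first fix some objects that do not depend on $\bar\kappa$. Apply \eqref{expand} and Taylor's formula to close pairs of points, and the bi-Lipschitz bound to the other pairs. This gives $\lambda_0<1$ and $K_0$ such that $\mathbb E\mathcal V(gz)\le\lambda_0\mathcal V(z)+K_0$ for every admissible family. Put $\lambda=(1+\lambda_0)/2$ and take $R>2K_0/(1-\lambda)$. Choose a connected, relatively compact open set $\mathcal U\subset\mathcal X$ containing the compact set $\{\mathcal V\le R\}$.

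Let $\mathfrak h$ be the span of the Lie brackets of the $V_a$ of length at least two, and let $F_{aa'}=\partial_aG_0^{a'}-\partial_{a'}G_0^a$. As $\bar\kappa\to0$,
$$
\bar\kappa^{-1}[V_{a_1},[\dots[V_{a_r},[V_a,V_{a'}]]\dots]]\longrightarrow\pm\,\partial_{a_1}\cdots\partial_{a_r}F_{aa'}\qquad\text{in }C^\infty .
$$
These limits span a dense subspace of the smooth divergence-free fields of mean zero. Indeed, by analyticity, a distribution that annihilates them annihilates every translate of every $F_{aa'}$. The vectors $\widehat F_{aa'}(k)=2\pi i\,\widehat G_0(k)(k_ae_{a'}-k_{a'}e_a)$ span $k^\perp$ by (N), so the distribution annihilates every nonconstant divergence-free Fourier mode.

Consequently, for small $\bar\kappa$, the space $\mathfrak h$ approximates any given finite list of such fields to any given accuracy in $C^3$. We put in the list:
\begin{itemize}
\item the generators of the shears;
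\item fields whose values span $(\R^d)^4$ at every point of $\overline{\mathcal U}$;
\item fields whose $3$-jets at $0$ span the divergence-free polynomial fields of degree at most $3$.
\end{itemize}
Fields of the last two kinds are obtained by writing a local divergence-free field as the divergence of a skew matrix and cutting off the matrix. The accuracy is chosen so that admissibility and the two spanning properties persist. This fixes $\kappa_0$.

By the commutator and Trotter product formulas, the flow of any element of $\mathfrak h$ is a $C^2$ limit of loops. This proves (a).

Let $\mathcal J$ be the manifold of $3$-jets at $0$ of maps with Jacobian $1+O(|x|^3)$. The fields $\partial_{y_a}+V_a$, where $y$ is the position of the leader, induce fields on $\R^d\times\mathcal J$ and on $\R^d\times\mathcal U$. Their brackets have no $y$ component. They are therefore bracket generating at $(0,\mathrm{id})$ in the first space, and everywhere in the second. Lemma \ref{lem:chow}(ii), applied to the jet of the time-$t$ flow of $W_\gamma$, gives (b).

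For (c) we follow the Harris approach to mixing used in \cite{BCG}. Fix $z_*\in\mathcal U$. For each $z$ with $\mathcal V(z)\le R$, join $(0,z)$ to $(0,z_*)$ by Lemma \ref{lem:chow}(i). The times for which the path of the leader closes form a linear subspace, and on it the endpoint map is still a submersion onto $\mathcal X$. Randomize the times slightly in this subspace. We obtain a random loop under which the law of the image of any point near $z$ dominates a fixed multiple of Lebesgue measure near $z_*$. A finite mixture of such random loops gives a common minorant on $\{\mathcal V\le R\}$, and it multiplies $\mathcal V$ by at most a constant.

Use this mixture with a small probability, and a uniform element of $\Sigma$ otherwise. The resulting kernel satisfies $\Pi\mathcal V\le\lambda\mathcal V+K_0$ and preserves Lebesgue measure. Lemma \ref{lem:harris} gives (c).
\end{proof}

\noindent From now on $\bar\kappa\in(0,\kappa_0]$ is fixed, and constants may depend on it.

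\subsection{An alphabet of short loops}

The next lemma shows that one short piece of path already carries almost $n^{d+1}$ bits at precision $e^{-n}$.

\begin{lemma}\label{lem:letters}
For every $\delta>0$ there is $c>0$ with the following property. For large $n$ there is a set $\mathcal A_0$ of loops of length at most $1/n$, with $\log\#\mathcal A_0\ge cn^{d+1}/\log^dn$, such that
\begin{equation}\label{letters}
\big|\{x\in\T^d:|Px-P'x|\le e^{-n}\}\big|\le\delta\qquad\text{for distinct }P,P'\in\mathcal A_0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $h>0$ be small. We claim that, whenever $w=w(\gamma)\ge1$ and $|t|\le h^w$, there is a loop
$$
g_{\gamma,t}(x)=x+tW_\gamma(x)+O(|x|^{w+2})
$$
of length at most $w^5h^b$. For $w\le2$ this is Proposition \ref{prop:tools}(b).

For $w\ge3$ we split $\gamma+e_1+e_2=\alpha+\alpha'$. Let $\alpha_1$ be the least integer greater than $(\gamma_1+1)/2$, and $\alpha_2$ the greatest integer less than $(\gamma_2+1)/2$. Share the other coordinates between $\alpha$ and $\alpha'$ so that their totals differ by at most one. The weights of $\alpha$ and $\alpha'$ add up to $w$ and lie within $1$ of $w/2$, hence in $[1,3w/4]$. Moreover $\alpha_1>\alpha_1'\geq0$ and $\alpha_2'>\alpha_2\geq0$. So in
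$$
[W_\alpha,W_{\alpha'}]=\pm(\alpha_1\alpha_2'-\alpha_2\alpha_1')\,W_\gamma
$$
the coefficient is a nonzero integer. The group commutator of $g_{\alpha,s}$ and $g_{\alpha',s'}$ equals $x\pm ss'[W_\alpha,W_{\alpha'}]+O(|x|^{w+2})$. Its length is at most $4(3w/4)^5h^b\le w^5h^b$. This proves the claim by induction.

Let $M$ be a large integer and $h=M^{-(d+7)/b}$. The number of indices $\gamma$ with $1\le w(\gamma)\le M$ is comparable to $M^d$. For each of them choose $t_\gamma\in h^{2M}\Z\cap[0,h^M]$, and compose the loops $g_{\gamma,t_\gamma}$ in a fixed order of increasing weight. This gives at least $\exp(cM^{d+1}\log M)$ loops of length at most $CM^{-2}$.

Take two of them, $P$ and $P'$, and let $w$ be the lowest weight at which their parameters differ. Their factors of lower weight coincide, so
$$
P-P'=\sum_{w(\gamma)=w}(t_\gamma-t'_\gamma)W_\gamma+O(|x|^{w+2}).
$$
Thus some Taylor coefficient of $P-P'$ of order at most $M+1$ has modulus at least $h^{2M}$. By Lemma \ref{lem:flow}, $P-P'$ is holomorphic and bounded on a fixed strip. Cauchy's estimate shows that its supremum on a fixed small polydisc is at least $e^{-CM\log M}$. By Lemma \ref{lem:small}, $|P-P'|>e^{-C'M\log M}$ outside a set of measure $\delta$. It remains to take $M=\lfloor c'n/\log n\rfloor$ with $c'$ small.
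\end{proof}

\subsection{Words that do not cancel}

We now separate the letters by blocks of random shears. The idea is that, along an expanding curve, earlier letters vary on a much longer scale than the current one and so cannot imitate it.

By Lemma \ref{lem:flow}, the elements of $\Sigma$, the loops $P$ of length at most $1$, and the maps $\sigma\circ P$ with $\sigma\in\Sigma$ are holomorphic on a fixed strip $\mathcal S_{\rho_0}$. After reducing $\rho_0$, they are $C_0$-bi-Lipschitz there, with bounded second derivatives. Fix $\rho_1$ with $C_0\rho_1<\min(\rho_0,1/10)$.

Let $g_1,g_2,\dots$ be maps of the form $\sigma\circ P$ with $\|Dg_i\|_\infty\le e^\Lambda$ on $\T^d$. Write $\Gamma_i=g_i\circ\dots\circ g_1$, $\Gamma_0=\mathrm{id}$ and $a_i=|D\Gamma_i(x)e_1|$. Given $B\ge1$, call the time $t$ \emph{good} for $x$ if
$$
a_i\le Be^{-0.7\Lambda(t-i)}a_t\qquad\text{for }0\le i\le t .
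$$
This is a variant of the hyperbolic times of \cite{ABV}.

\begin{lemma}\label{lem:segment}
There is $c_B\in(0,1/(2B))$ with the following property. If $t$ is good for $x$ and $\zeta\in\mathbb C$ satisfies $|\zeta|\le4c_B/a_t$, then $\Delta_i=\Gamma_i(x+\zeta e_1)-\Gamma_i(x)$ is defined and $|\Delta_i|\le\rho_1$ for all $i\le t$. Moreover $|\Delta_t|\ge|\zeta|a_t/2$.
\end{lemma}
\begin{proof}
Put $r=|\zeta|a_t$. We show by induction that $|\Delta_i|\le2Bre^{-0.7\Lambda(t-i)}$. If this holds before time $i$, Taylor's formula along the real orbit gives
$$
|\Delta_i-\zeta D\Gamma_i(x)e_1|\le C\sum_{l<i}e^{\Lambda(i-l)}|\Delta_l|^2\le CB^2r^2e^{-1.4\Lambda(t-i)}\sum_{l<i}e^{-0.4\Lambda(i-l)} .
$$
For small $c_B$ the right side is at most $\frac r2e^{-0.7\Lambda(t-i)}$. This closes the induction and proves both assertions.
\end{proof}

\begin{proposition}\label{prop:words}
For every $\delta>0$ there are $A,c>0$ with the following property. For large $n$ there is a set $\mathcal F$ of loops of length at most $An$, with $\log\#\mathcal F\ge cn^{d+2}/\log^{2d}n$, such that
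$$
\big|\{x:\dist(\Psi x,\Psi'x)\le e^{-An}\}\big|\le5\delta\qquad\text{for distinct }\Psi,\Psi'\in\mathcal F .
$$
\end{proposition}
\begin{proof}
The number $B$ is fixed in Step 2 and depends only on $\delta$, $p$ and $\Lambda$. Let $\mathcal Z$ be a periodic grid of hyperplanes, in all $d$ coordinate directions, with spacing less than $c_B/(2\sqrt d)$. With a constant $A_0$ fixed in Step 1, set
$$
\ell=\lceil A_0\log^dn\rceil,\qquad J=\lfloor n/\ell\rfloor,\qquad\varrho=e^{-\Lambda\ell/2}.
$$
Let $\mathcal Z_\varrho$ be the closed complex $\varrho$-neighborhood of $\mathcal Z$.

\smallskip\noindent\emph{Step 1: letters that agree near the grid.}
Near each hyperplane, expand $P-\mathrm{id}$, for $P\in\mathcal A_0$, in a Fourier series in the tangential variables and a Taylor series in the normal one. The coefficient of frequency $k$ and order $r$ is at most $C^{r+1}e^{-c|k|}$. Hence $P$ is determined on $\mathcal Z_\varrho$, up to $e^{-3n}$, by the coefficients with $|k|\le Cn$ and $r\le Cn/\ell$, rounded to multiples of $e^{-4n}$. These data take at most $\exp(Cn^{d+1}/\ell)$ values, where $C$ is independent of $A_0$ for large $n$.

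For $A_0$ large, Lemma \ref{lem:letters} and the pigeonhole principle give $\mathcal A\subset\mathcal A_0$ with $\log\#\mathcal A\ge cn^{d+1}/\log^dn$ and
\begin{equation}\label{grid}
|P-P'|\le e^{-3n}\quad\text{on }\mathcal Z_\varrho,\qquad\text{for all }P,P'\in\mathcal A .
\end{equation}

\smallskip\noindent\emph{Step 2: choice of the words.}
Let $S_1,\dots,S_J$ be independent, each a composition of $\ell$ independent uniform elements of $\Sigma$. To a word $(P_1,\dots,P_J)\in\mathcal A^J$ associate the loop
$$
\Psi=P_JS_J\cdots P_2S_2P_1S_1 ,
$$
which has length at most $Cn$. Absorb each of $P_1,\dots,P_{J-1}$ into the shear applied after it. Then $\Gamma_{j\ell}=S_jP_{j-1}\Gamma_{(j-1)\ell}$, with $P_0=\mathrm{id}$.

For large $n$ the families $\Sigma\circ P$ are admissible. So \eqref{expand} gives $\mathbb E(a_i/a_t)^p\le e^{-0.8p\Lambda(t-i)}$ for every word and every $x$. By Markov's inequality and summation over $i$, a given time fails to be good for $x$ with probability at most $CB^{-p}$.

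Call the index $j$ \emph{usable} for a word if both $(j-1)\ell$ and $j\ell$ are good for all $x$ outside a set of measure $\delta$. This fails with probability at most $2CB^{-p}/\delta$, and we fix $B$ so that this is at most $1/4$. We can then fix $S_1,\dots,S_J$ so that at least half of the words have at least $J/2$ usable indices.

Some set $I$ with $\#I\ge J/2$ is the set of usable indices for a fraction at least $2^{-J-1}$ of all words. Freezing the letters outside $I$ in a suitable way, we keep at least $2^{-J-1}(\#\mathcal A)^{J/2}$ of these words. Their loops form $\mathcal F$, which has the required size. Two of these words differ only at indices that are usable for both.

\smallskip\noindent\emph{Step 3: separation.}
Take two of these words, and mark by primes the objects attached to the second. Let $j$ be the last index at which they differ, and write
$$
P=P_j,\qquad\Theta=P_{j-1}\Gamma_{(j-1)\ell},\qquad\Gamma=\Gamma_{j\ell}=S_j\Theta .
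$$
The factors applied after $P$ and $P'$ coincide, and their composition is $e^{Cn}$-bi-Lipschitz. It is therefore enough to prove that, for a large constant $A_1$, the set
$$
E=\{x:\dist(P\Gamma x,P'\Gamma'x)\le e^{-A_1n}\}
$$
has measure at most $5\delta$.

Remove from $E$ the points for which $(j-1)\ell$ or $j\ell$ is not good for one of the two words. They have measure at most $2\delta$. Remove also the points that lie in some open interval parallel to $e_1$ in which $E$ has relative length less than $\delta$. They too have measure at most $2\delta$, because every finite family of intervals on a circle has a subfamily with the same union and overlap at most two.

Let $x$ be a remaining point. We shall show that
\begin{equation}\label{goal}
|Py-P'y|\le e^{-n}\qquad\text{for both }y=\Gamma x\text{ and }y=\Gamma'x .
\end{equation}
Since $\Gamma$ preserves volume, \eqref{letters} then bounds the measure of the remaining points by $\delta$, which ends the proof.

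As \eqref{goal} is symmetric, we may assume $a:=a_{j\ell}\ge a'_{j\ell}$. Regard $\Gamma,\Gamma',\Theta,\Theta'$ as functions of $s\in\mathbb C$, by evaluating them at $x+sc_Ba^{-1}e_1$. Shift the primed orbit by an integer vector so that $|P\Gamma(0)-P'\Gamma'(0)|\le e^{-A_1n}$.

By Lemma \ref{lem:segment} at time $j\ell$, the function $f=P\Gamma-P'\Gamma'$ is holomorphic for $|s|<4$, with $|f|<1/2$. In particular $|f|$ equals the distance on the torus for real $s$. Hence $|f|\le e^{-A_1n}$ on a subset of $[-1,1]$ of measure at least $2\delta$. For $A_1$ large, Lemma \ref{lem:small} gives
\begin{equation}\label{fsmall}
|P\Gamma(s)-P'\Gamma'(s)|\le e^{-3n}\qquad\text{for }|s|\le2 .
\end{equation}

We also have $|\Gamma(1)-\Gamma(0)|\ge c_B/2$, so $\Gamma(s_0)\in\mathcal Z$ for some $s_0\in[0,1]$. By Cauchy's estimate, $\Gamma(s)\in\mathcal Z_\varrho$ for $|s-s_0|\le\varrho$. On this small disc, \eqref{grid} and \eqref{fsmall} give $|P'\Gamma-P'\Gamma'|\le2e^{-3n}$. Undo $P'$ and the $\ell$ factors of $S_j$, which are common to both sides and act at points of $\mathcal S_{\rho_0}$. We obtain
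$$
|\Theta(s)-\Theta'(s)|\le e^{C\ell-3n}\qquad\text{for }|s-s_0|\le\varrho .
$$

Since $j\ell$ is good, both $a_{(j-1)\ell}$ and $a'_{(j-1)\ell}$ are at most $Be^{-0.7\Lambda\ell}a$. Lemma \ref{lem:segment} at time $(j-1)\ell$ shows that $\Theta-\Theta'$ is holomorphic, with oscillation less than $1/2$, for $|s|<4e^{0.7\Lambda\ell}/B$. For large $n$ it is thus bounded by $1$ on the disc $|s-s_0|\le1/\varrho$. Hadamard's three circles theorem, with radii $\varrho$, $1$ and $1/\varrho$, yields
$$
|\Theta(0)-\Theta'(0)|\le e^{C\ell-3n/2}.
$$
Applying $S_j$, we get the same bound for $|\Gamma(0)-\Gamma'(0)|$, with a larger $C$. Together with \eqref{fsmall} at $s=0$ and $\ell=o(n)$, this proves \eqref{goal}.
\end{proof}

\subsection{From separation to decorrelation}

The loops of $\mathcal F$ may differ only by exponentially small amounts, and we amplify these differences by mixing. There are too many pairs for a direct union bound. On very small cubes, however, they show only $e^{Cn}$ different behaviors. We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L^2(\T^d)$.

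\begin{proposition}\label{prop:orth}
Let $\psi_1,\dots,\psi_r$ be nonzero Lipschitz functions of mean zero, and let $\eta>0$. For large $n$ there is a set $\mathcal O$ of loops of length at most $Cn$, with $\log\#\mathcal O\ge cn^{d+2}/\log^{2d}n$, such that
$$
\langle\psi_a\circ\Phi,\psi_a\circ\Phi'\rangle\le\eta\qquad\text{for all }a\text{ and all distinct }\Phi,\Phi'\in\mathcal O .
$$
\end{proposition}
\begin{proof}
We may assume $\eta<\|\psi_1\|_2^2$. Let $D\ge1$ bound all the $\psi_a^2$. Take $\mathcal F$ from Proposition \ref{prop:words} with $\delta=\eta^2/(16D^2)$.

\smallskip\noindent\emph{Step 1: a bounded number of mixers serves all pairs.}
For distinct $\Psi,\Psi'\in\mathcal F$ put $\Xi=\Psi'\Psi^{-1}$. By Lemma \ref{lem:flow}, $\Xi$ is holomorphic and $e^{C_1n}$-Lipschitz on a strip of width $e^{-C_1n}$. Divide $\T^d$ into equal cubes of side comparable to $e^{-(A+2C_1)n}$. Call $(Q,\Xi)$ a \emph{separated pair} if $\dist(x,\Xi x)\ge e^{-An}/2$ on the whole cube $Q$. For each $\Xi$, the other cubes lie in $\{\dist(x,\Xi x)\le e^{-An}\}$, so their total measure is at most $5\delta$.

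For a separated pair, and $\mathcal M$ as in Proposition \ref{prop:tools}(c), set
$$
I_a(Q,\Xi,\mathcal M)=\frac1{|Q|}\int_Q\psi_a(\mathcal Mx)\,\psi_a(\mathcal M\Xi x)\,dx .
$$
Then
$$
\mathbb E\,I_a^2\le\frac{Ce^{-\beta t}}{|Q|^2}\int_Q\int_Q\big(1+\mathcal V(x,\Xi x,x',\Xi x')\big)\,dx\,dx'\le Ce^{-\beta t}\big(e^{pAn}+|Q|^{-1}\big).
$$
The last step uses that $p<d$ and that $\Xi$ preserves volume. Choose $t=\lceil A_2n\rceil$ with $A_2$ so large that $\max_a|I_a|>\delta$ has probability at most $e^{-n}$. Every realization of $\mathcal M$ is $e^{C_2n}$-Lipschitz.

On $Q$, the Taylor polynomial of $\Xi$ of a sufficiently large fixed degree approximates it within $e^{-3C_2n}$, and has coefficients bounded by $e^{Cn}$. There are at most $e^{Cn}$ cubes. So there is a list of at most $e^{C_3n}$ separated pairs such that every separated pair is uniformly $e^{-2C_2n}$-close to a listed pair on the same cube. For large $n$, passing to the listed pair changes $I_a$ by less than $\delta$.

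Take $K$ independent copies $\mathcal M_1,\dots,\mathcal M_K$. For a listed pair, the probability that $\max_a|I_a|>\delta$ for more than $\delta K$ of them is at most $2^Ke^{-\delta Kn}$. Fix $K>C_3/\delta$. For large $n$ there is a realization in which this happens for no listed pair. Write $f^\Psi_{s,a}=\psi_a\circ\mathcal M_s\circ\Psi$. Changing variables by $\Psi$ and summing over the cubes, we get for all distinct $\Psi,\Psi'\in\mathcal F$
\begin{equation}\label{average}
\frac1K\sum_{s=1}^K\max_a\big|\langle f^\Psi_{s,a},f^{\Psi'}_{s,a}\rangle\big|\le2\delta+\delta D+5\delta D\le\frac{\eta^2}{2D}.
\end{equation}

\smallskip\noindent\emph{Step 2: one mixer serves a large subfamily.}
Put $\mathcal F_0=\mathcal F$ and $M=(\#\mathcal F)^{1/(2K)}$. At stage $s\le K$, take a maximal subset of $\mathcal F_{s-1}$ whose distinct elements satisfy $\langle f^\Psi_{s,a},f^{\Psi'}_{s,a}\rangle\le\eta$ for all $a$. If it has at least $M$ elements, the corresponding loops $\mathcal M_s\Psi$ form the required set $\mathcal O$.

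Otherwise, every element of $\mathcal F_{s-1}$ has correlation greater than $\eta$, for some $a$, with one of these fewer than $M$ elements, possibly itself. Hence there are an index $a_s$, a function $g_s$ with $\|g_s\|_2^2\le D$, and a set $\mathcal F_s\subset\mathcal F_{s-1}$ such that
$$
\#\mathcal F_s\ge\frac{\#\mathcal F_{s-1}}{rM},\qquad\langle f^\Psi_{s,a_s},g_s\rangle>\eta\quad\text{for all }\Psi\in\mathcal F_s .
$$
Suppose that this happens at all $K$ stages. Then $\#\mathcal F_K\ge r^{-K}(\#\mathcal F)^{1/2}$. For every $s$, the average of $f^\Psi_{s,a_s}$ over $\Psi\in\mathcal F_K$ has squared norm at least $\eta^2/D$, by Cauchy--Schwarz. Expand the square, average over $s$ and use \eqref{average}. This gives
$$
\frac{\eta^2}D\le\frac D{\#\mathcal F_K}+\frac{\eta^2}{2D},
$$
which is false for large $n$.
\end{proof}

\subsection{Steering to prescribed targets}

We can now prove the main result. Set
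$$
L_N=N^{1/(d+2)}(\log N)^{2d/(d+2)} .
$$

\begin{theorem}\label{thm:above}
Assume (H) and (N), and fix $m$ with $\kappa/m\le\kappa_0(G_0)$. Let $\mu^0$ have a bounded density, and let $\eps>0$. There are $C,c>0$ such that the following holds for large $N$ and any deterministic targets $X_1^*,\dots,X_N^*\in\T^d$. With probability at least $1-e^{-cN}$, there is a control that moves only the first leader, along a closed path of length at most $CL_N$, and gives
$$
\frac1N\sum_{i=1}^N\dist(X_i(T),X_i^*)\le\eps .
$$
If $H=0$, the path may be run at constant speed during any subinterval of $[0,T]$.
\end{theorem}

\noindent The condition on $\kappa/m$ covers a single leader with a weak kernel. It also covers a kernel of any strength when $m$ is fixed and large enough.

\begin{proof}
Suppose first that $H=0$ and that $\mu^0$ is Lebesgue measure. We combine a second moment bound with concentration, a device due to Frieze \cite{F}. Divide $\T^d$ into $r\ge2$ cubes of diameter at most $\eps$, and let $a(i)$ be the index of the cube containing $X_i^*$. Choose Lipschitz functions $\chi_a\ge0$ of integral one, supported in the respective cubes, and a constant $D$ bounding all the $\|\chi_a\|_2^2$. Apply Proposition \ref{prop:orth} with $\psi_a=\chi_a-1$, $\eta=\eps^2$ and $n=\lceil CL_N\rceil$. For $C$ large we have $\#\mathcal O\ge D^N$.

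Consider
$$
Z=\frac1{\#\mathcal O}\sum_{\Phi\in\mathcal O}\prod_{i=1}^N\chi_{a(i)}\big(\Phi X_i(0)\big).
$$
The followers are independent and loops preserve volume. Hence $\mathbb EZ=1$ and
$$
\mathbb EZ^2\le(1+\eta)^N+\frac{D^N}{\#\mathcal O}\le2e^{\eta N}.
$$
By Cauchy--Schwarz, $\mathbb P(Z>0)\ge\frac12e^{-\eta N}$.

Let $U$ be the minimum over $\Phi\in\mathcal O$ of the number of indices $i$ for which $\Phi X_i(0)$ is outside the cube $a(i)$. Changing one initial position changes $U$ by at most one. By McDiarmid's inequality \cite{M}, each of the events $\pm(U-\mathbb EU)\ge y$, $y\geq0$, has probability at most $e^{-2y^2/N}$. Since $Z>0$ implies $U=0$, the lower tail gives $\mathbb EU\le\eps N$ for large $N$. The upper tail then gives $U\le2\eps N$ outside an event of probability $e^{-2\eps^2N}$. The minimizing loop has mean error at most $(1+\sqrt d)\eps$. Renaming $\eps$ proves this case.

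Now let the density of $\mu^0$ be at most $b_0$. For each $i$ draw $k$ independent uniform points. Accept each of them with probability equal to the density at that point divided by $b_0$. Let $X_i(0)$ be the first accepted point, or a fresh sample from $\mu^0$ if there is none. The $X_i(0)$ are independent with law $\mu^0$. For $k$ fixed and large, at most $\eps N$ fresh samples are needed, outside an event of exponentially small probability. Apply the uniform case to the $kN$ points with accuracy $\eps/k$, giving the target $X_i^*$ to all the points drawn for $i$. The resulting loop has mean error at most $C\eps$ on the followers.

Finally let $H$ be arbitrary. The time-$T$ map $\mathcal T$ of the followers with $\vecu=0$ is invertible. It is Lipschitz for the mean distance, with constant $e^{2T\,\mathrm{Lip}\,H}$. Take a loop $\Phi$ for the targets $\mathcal T^{-1}X^*$ with accuracy $\frac\eps2e^{-2T\,\mathrm{Lip}\,H}$. Run it during $[0,\tau]$ and then keep the leader at rest. By Gronwall's lemma, the final configuration tends to $\mathcal T(\Phi X(0))$ as $\tau\to0$. A small $\tau$ gives the required control.
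\end{proof}

\section{Comparison between the two regimes}

In this section the hypotheses of Theorem \ref{thm:above} are in force, and all followers have the same target $x^*$. The densities of $\mu(t)$ and $\tilde\mu(t)$ are at most $e^{T\|\Div H\|_\infty}\|\mu^0\|_\infty$, whatever the control. Hence there is $\eps_0>0$ such that the mean distance to $x^*$ under either measure is always at least $3\eps_0$. Theorems \ref{thm:below} and \ref{thm:above} then give the following.

\begin{corollary}
Let $0<\eps\le\eps_0$, and let $\Len_N^*$ be the infimum of $\Len(\vecu)$ over the controls for which $\frac1N\sum_i\dist(X_i(T),x^*)\le\eps$. With probability tending to one,
$$
cN^{1/(d+2)}\le\Len_N^*\le CN^{1/(d+2)}(\log N)^{2d/(d+2)} .
$$
Every such control satisfies $\Was(\mu_N(T),\mu(T))\ge2\eps_0$. The lower bound holds with the same constant for any number of leaders, including $m$ proportional to $N$.
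\end{corollary}

The threshold also appears in optimal control. For a price $\gamma_N>0$ and unconstrained controls, define
$$
J_N(\vecu)=\int_0^T\Big(\int\dist(x,x^*)^2\,d\mu_N(t)+\gamma_N\sum_{k=1}^m|\vecu_k|^2\Big)dt .
$$
Let $\bar J_N$ be the same functional with the solution $\mu$ of \eqref{PDE} in place of $\mu_N$.

\begin{corollary}
Let $H=0$. If $\gamma_NN^{2/(d+2)}\to\infty$, then $\inf J_N-\inf\bar J_N\to0$ in probability. If $\gamma_NL_N^2\to0$, then $\inf J_N\to0$ in probability, whereas $\inf\bar J_N\ge9T\eps_0^2$.
\end{corollary}
\begin{proof}
By comparison with $\vecu=0$ and Cauchy--Schwarz, both infima may be restricted to controls with $\Len(\vecu)\le C\gamma_N^{-1/2}$. In the first case Theorem \ref{thm:below} applies to all of these. In the second case, run the path of Theorem \ref{thm:above} at constant speed during $[0,\eps]$. Its cost is at most $C\eps+C_\eps\gamma_NL_N^2$, and $\eps$ is arbitrary. The bound on $\bar J_N$ follows from the definition of $\eps_0$ and Jensen's inequality.
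\end{proof}

If the tracking error is summed over the followers instead of averaged, as in the finite dimensional example of \cite{Z}, then $\gamma_N$ is of order $1/N$, which falls in the second regime. There is no conflict with the $\Gamma$-convergence theorem of \cite{Z}, which concerns averaged costs and controls in a fixed compact set.

\section{Conclusions}

For analytic kernels on the torus and i.i.d.\ initial positions, the followers behave like a transported density until the leaders have travelled a length of order $N^{1/(d+2)}$. If the kernel is also incompressible, nondegenerate and weakly coupled, and the initial density is bounded, one leader exceeding this length by a logarithmic factor can place almost all the followers individually.

Several questions remain. We do not know whether the logarithmic factor or the weak coupling is necessary. The steering is approximate, and the proof gives no efficient way to compute the control. When $H\neq0$, Theorem \ref{thm:above} bounds the length of the path but not its speed. Finally, the mixing argument uses the compactness of the torus, so the corresponding threshold in $\R^d$ is not settled here.

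\begin{thebibliography}{99}\small
\bibitem{ABS} A. Agrachev, Yu. Baryshnikov, A. Sarychev, Ensemble controllability by Lie algebraic methods, \emph{ESAIM Control Optim. Calc. Var.} 22 (2016).
\bibitem{AK} A. Agrachev, B. Kazandjian, Approximate controllability on the group of volume-preserving diffeomorphisms, arXiv:2601.16939.
\bibitem{ABV} J. F. Alves, C. Bonatti, M. Viana, SRB measures for partially hyperbolic systems whose central direction is mostly expanding, \emph{Invent. Math.} 140 (2000).
\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang, C. Zhang, Observability inequalities and measurable sets, \emph{J. Eur. Math. Soc.} 16 (2014).
\bibitem{BHLM} P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, \emph{J. Mach. Learn. Res.} 20 (2019).
\bibitem{BCG} A. Blumenthal, M. Coti Zelati, R. S. Gvalani, Exponential mixing for random dynamical systems and an example of Pierrehumbert, \emph{Ann. Probab.} 51 (2023).
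\bibitem{CLT} C. Cuchiero, M. Larsson, J. Teichmann, Deep neural networks, generic universal interpolation, and controlled ODEs, arXiv:1908.07838.
\bibitem{D} R. L. Dobrushin, Vlasov equations, \emph{Funct. Anal. Appl.} 13 (1979).
\bibitem{FPR} M. Fornasier, B. Piccoli, F. Rossi, Mean-field sparse optimal control, \emph{Philos. Trans. R. Soc. A} 372 (2014).
\bibitem{F} A. Frieze, On the independence number of random graphs, \emph{Discrete Math.} 81 (1990).
\bibitem{HM} M. Hairer, J. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011.
\bibitem{KT} A. N. Kolmogorov, V. M. Tikhomirov, $\eps$-entropy and $\eps$-capacity of sets in function spaces, \emph{Uspekhi Mat. Nauk} 14 (1959).
\bibitem{M} C. McDiarmid, On the method of bounded differences, in \emph{Surveys in Combinatorics}, Cambridge University Press, 1989.
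\bibitem{MNR} L. Mertz, V. Nersesyan, M. Rissel, Controllability and exponential mixing in singular interacting particle systems, arXiv:2607.08435.
\bibitem{NSW} A. Nagel, E. M. Stein, S. Wainger, Balls and metrics defined by vector fields I, \emph{Acta Math.} 155 (1985).
\bibitem{SDL} E. Sartor, F. D\"orfler, N. Lanzetti, Sparse optimal control of non-local continuity equations in the Wasserstein space, arXiv:2603.00373.
\bibitem{S} H. J. Sussmann, Some properties of vector field systems that are not altered by small perturbations, \emph{J. Differential Equations} 20 (1976).
\bibitem{VYS} G. Vardi, G. Yehudai, O. Shamir, On the optimal memorization power of ReLU neural networks, \emph{ICLR}, 2022.
\bibitem{V} S. Vessella, A continuous dependence result in the analytic continuation problem, \emph{Forum Math.} 11 (1999).
\bibitem{WIGM} B. J. Walker, K. Ishimoto, E. A. Gaffney, C. Moreau, The control of particles in the Stokes limit, arXiv:2105.13550.
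\bibitem{Z} M. Zoppello, Mean-field and kinetic limit of affine control systems: optimal control through leaders, arXiv:2111.10278.
\bibitem{ZSM} M. Zoppello, H. Shum, M. Morandotti, Controllability and kinetic limit of spherical particles immersed in a viscous fluid, arXiv:2410.16793.
\end{thebibliography}

\end{document}
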